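\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Dh}{\widehat{\Delta}}
\newcommand{\nh}{\widehat{\nabla}}
\newcommand{\moml}{$\mathrm{MOML}^{\mathrm{v1}}$}

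\title{A Short Convergence Proof for Memory-Based\\ Model-Agnostic Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic algorithms for model-agnostic meta-learning (MAML) work with biased gradients. Wang, Yuan, Ying and Yang showed that one moving average per task is enough to control the bias: with $n$ tasks, their algorithm \moml{} finds an $\epsilon$-stationary point in $\cO(n\epsilon^{-5})$ iterations with constant batch sizes. Existing analyses of such methods rest on a separately derived recursion for the error of the moving averages. This paper gives a proof without that step. We observe that the error is itself an iterate of biased stochastic gradient descent on the fixed function $\frac12\|\cdot\|^2$. The theorem then follows by applying the ordinary descent lemma twice, once to the meta-model and once to the error. The proof is self-contained and keeps the algorithm, the assumptions and the step sizes of the original theorem. One additional Taylor expansion shows that the same algorithm, with a larger step size, needs only $\cO(n\epsilon^{-4})$ iterations.
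\end{abstract}

\section{Introduction}

Meta-learning uses experience on earlier tasks to learn a new task from few examples. Model-agnostic meta-learning \citep{finn} does this by looking for a model that performs well on each task after one gradient step. Given $n$ tasks with risks $\cL_i(\bw)=\E_{\bz\sim\mathbf D_i}[\ell_i(\bw;\bz)]$ and an adaptation step size $\alpha>0$, the problem is
\begin{equation}\label{eq:maml}
\min_{\bw\in\R^d}F(\bw)=\frac1n\sum_{i=1}^n\cL_i(\bv_i(\bw)),\qquad \bv_i(\bw):=\bw-\alpha\nabla\cL_i(\bw).
\end{equation}

A stochastic algorithm sees $B$ tasks in each iteration and $K$ data points in each batch. Its estimate of $\bv_i(\bw)$ passes through the nonlinear map $\nabla\cL_i$, so its estimate of $\nabla F$ is biased. The guarantees of \citet{fallah} and \citet{hu} take $K$ of order $\epsilon^{-2}$ to make this bias small.

\citet{moml} avoid large batches by storing a moving-average estimate of $\bv_i(\bw)$ for each task, called its memory. Their main convergence theorem (Theorem~3 there) states that the resulting algorithm, \moml{}, finds an $\epsilon$-stationary point in $\cO(n\epsilon^{-5})$ iterations with $B=K=1$. The proof has two parts. The first is the usual descent argument for biased stochastic gradient descent (SGD). The second, which carries the difficulty, is a tracking lemma for the memories. Later work on related algorithms simplified the tracking lemma but kept this division \citep{sox,jiang}. We therefore ask:

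\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}\itshape
Is the descent lemma alone enough to prove that memory-based MAML converges with constant batch sizes?
\end{minipage}}
\end{center}

\subsection{Contributions}

The answer is yes. Table~\ref{tab:comparison} compares our analysis with earlier ones.
\begin{itemize}
\item We prove the main theorem of \citet{moml} by two substitutions into one standard inequality, Lemma~\ref{lem:descent}. The tracking bound is the case $f=\frac12\|\cdot\|^2$ of that inequality. No result from the literature is used without proof.
\item The proof covers the step sizes and the initialization of the original theorem. It holds for all $\alpha>0$, $1\le B\le n$ and $K\ge1$, and it also allows arbitrary initial memories.
\item Combined with a smoothness argument of \citet{alset}, the same two substitutions improve the complexity of \moml{} to $\cO(nB^{-1}\epsilon^{-4})$. Only the step sizes change.
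\end{itemize}

\begin{table}[t]
\centering\small
\caption{Analyses of selectively updated moving averages with constant batch sizes. The fourth column lists changes to the update rule of \moml{}. ``Old memory'' means that the gradient is evaluated at the memory from before the current update.}
\label{tab:comparison}
\smallskip
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcclc}
\toprule
 & Random & Separate tracking & Changes to & \\
Analysis & visit times & recursion & the update & Iterations\\
\midrule
\citet{soap} & yes & yes & clipped memory & $\cO(n\epsilon^{-5})$\\
\citet{moml} & yes & yes & none & $\cO(n\epsilon^{-5})$\\
\citet{sox} & no & yes & momentum, old memory & $\cO(n\epsilon^{-4})$\\
\citet[Thm.~1]{jiang} & no & yes & as above, normalized step & $\cO(n\epsilon^{-4})$\\
\textbf{Theorem~\ref{thm:main} (this work)} & no & no & none & $\cO(n\epsilon^{-5})$\\
\textbf{Theorem~\ref{thm:fast} (this work)} & no & no & none & $\cO(n\epsilon^{-4})$\\
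\bottomrule
\end{tabular}
\end{table}

\section{Related Works}

Three lines of work bear on our proof.

\paragraph{Tracking along visit times.}
\citet{scgd} analyzed moving-average estimates of an inner function in stochastic compositional optimization. When only the sampled blocks are updated, \citet{soap} and \citet{moml} group the iterations by block and derive a recursion between consecutive visits to each block. For \moml{}, this involves bounding the motion of the model over a geometrically distributed gap and summing a random number of inequalities. \citet{moap} discuss the dependence problems that infrequent updates cause, and change the algorithm to obtain a better rate.

\paragraph{Tracking by a one-step contraction.}
The work closest to ours is that of \citet{sox}. They interpret the memory update as stochastic block coordinate descent on a quadratic that changes with $\bw_t$, and they prove a one-step contraction for the total error (their Lemma~2). \citet[Lemma~1]{jiang} give a simpler form of this contraction. Both papers analyze algorithms with gradient momentum. Still, their contraction can be combined with a descent argument for \moml{}, and this is the shortest route to the theorem that we know from existing results. The view of the memory update as a gradient step is due to this line of work. Our change is to take the error, rather than the memory, as the iterate. The quadratic is then fixed, and the motion of the target becomes a gradient bias, which the descent lemma already handles.

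\paragraph{Biased SGD and single-timescale analysis.}
Lemma~\ref{lem:descent} is the standard nonconvex SGD argument \citep{gl} with a bias term, as in \citet{as}, and we claim no novelty for it. The same holds for the elementary bounds in Lemma~\ref{lem:constants}, versions of which appear in \citet{fallah} and \citet{moml}. For the faster rate we borrow an idea of \citet{alset}, developed further by \citet{shen}: the expected motion of a smooth target is controlled by the conditional mean of the step, and this mean also appears in the descent inequality with a favorable sign.

\section{Preliminaries}

This section fixes the setting, which is that of \citet{moml}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. For a batch $\cS$ of $K$ i.i.d.\ samples from $\mathbf D_i$, the averages of $\nabla\ell_i(\bw;\bz)$ and $\nabla^2\ell_i(\bw;\bz)$ over $\bz\in\cS$ are $\nh_{\cS}\cL_i(\bw)$ and $\nh^2_{\cS}\cL_i(\bw)$. The Jacobian of $\bv_i$ is the symmetric matrix $J_i(\bw)=I-\alpha\nabla^2\cL_i(\bw)$, so
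\begin{equation}\label{eq:grad}
\nabla F(\bw)=\frac1n\sum_{i=1}^nJ_i(\bw)\nabla\cL_i(\bv_i(\bw)).
\end{equation}
Let $\cF_t$ be the history before iteration $t$, and let $\E_t=\E[\,\cdot\mid\cF_t]$. For a run of $T$ iterations we abbreviate time averages by
\[
\Eb\,a_t:=\frac1T\sum_{t=0}^{T-1}\E\,a_t .
\]
The output is $\bw_\tau$, where $\tau$ is uniform on $\{0,\dots,T-1\}$ and independent of the run. We bound $\E\|\nabla F(\bw_\tau)\|^2=\Eb\|\nabla F(\bw_t)\|^2$. When this is at most $\epsilon^2$, the output is $\epsilon$-stationary, meaning that $\E\|\nabla F(\bw_\tau)\|\le\epsilon$.

\subsection{Assumptions}
The following conditions hold for every task $i$ and on all of $\R^d$.
\begin{asm}\label{asm:smooth}
The maps $\nabla\cL_i$ and $\nabla^2\cL_i$ are Lipschitz with constants $L>0$ and $\rho$, respectively.
\end{asm}
\begin{asm}\label{asm:var}
For $\bz\sim\mathbf D_i$, the estimates $\nabla\ell_i(\bw;\bz)$ and $\nabla^2\ell_i(\bw;\bz)$ are unbiased, and
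\[
\E\|\nabla\ell_i(\bw;\bz)-\nabla\cL_i(\bw)\|^2\le\sigma_G^2,\qquad
\E\|\nabla^2\ell_i(\bw;\bz)-\nabla^2\cL_i(\bw)\|^2\le\sigma_H^2 .
\]
\end{asm}
\begin{asm}\label{asm:below}
The initial gap $D_F:=F(\bw_0)-\inf F$ is finite.
\end{asm}
\begin{asm}\label{asm:grad}
$\|\nabla\cL_i(\bw)\|\le G$.
\end{asm}
We use the constants
\begin{gather*}
p=\frac Bn,\qquad \kappa=1+\alpha L,\qquad \sigma^2=\frac{\alpha^2\sigma_G^2}{K},\\
L_F=\kappa^2L+\alpha\rho G,\qquad
C_\Delta=\Big(\kappa^2+\frac{\alpha^2\sigma_H^2}{K}\Big)\Big(G^2+\frac{\sigma_G^2}{K}\Big).
\end{gather*}
By Lemma~\ref{lem:constants}, $\bv_i$ is $\kappa$-Lipschitz, $\nabla F$ is $L_F$-Lipschitz, and $C_\Delta$ bounds the second moment of the stochastic meta-gradient.

\subsection{Main Challenges}\label{sec:challenges}
Two features of the algorithm complicate its analysis. First, a memory is updated only when its task is sampled, while its target $\bv_i(\bw_t)$ moves at every iteration. Second, the meta-model is updated using the new memories, so the change in a memory is correlated with the change in its target. The descent lemma needs only the conditional mean and the second moment of one increment. In these two quantities the first feature contributes a factor $p$, and the second is handled by $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

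\section{Memory-Based MAML (MOML) as Two Instances of Biased SGD}

\subsection{Algorithm Outline}

Algorithm~\ref{alg:moml} recalls the method. All task sets and data batches are drawn independently.

\begin{algorithm}[ht]
\caption{\moml{} \citep{moml}}\label{alg:moml}
\begin{algorithmic}[1]
\STATE Input: $\bw_0$, step size $\eta>0$, averaging weight $\beta\in(0,1]$
\FOR{$t=0,\dots,T-1$}
\STATE Draw a uniformly random set $\cB_t$ of $B$ tasks
\STATE For $i\in\cB_t$, draw batches $\cS_1^i,\cS_2^i,\cS_3^i$ of size $K$ from $\mathbf D_i$ and set $\widehat\bv_t^i=\bw_t-\alpha\nh_{\cS_1^i}\cL_i(\bw_t)$
\STATE Set $\bu_{t+1}^i=(1-\beta)\bu_t^i+\beta\widehat\bv_t^i$ for $i\in\cB_t$, and $\bu_{t+1}^i=\bu_t^i$ for $i\notin\cB_t$
\STATE Set $\Dh_t=\frac1B\sum_{i\in\cB_t}\big(I-\alpha\nh^2_{\cS_2^i}\cL_i(\bw_t)\big)\nh_{\cS_3^i}\cL_i(\bu_{t+1}^i)$ and $\bw_{t+1}=\bw_t-\eta\Dh_t$
\ENDFOR
\end{algorithmic}
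\end{algorithm}

Unless stated otherwise, the initial memories $\bu_0^i$ are prescribed vectors, and
\[
U^2:=\frac1n\sum_{i=1}^n\|\bu_0^i-\bv_i(\bw_0)\|^2 .
\]
For example, $\bu_0^i=\bw_0$ costs no samples and gives $U\le\alpha G$. The proof of \citet{moml} instead sets $\bu_{t+1}^i=\widehat\bv_t^i$ the first time task $i$ is sampled. We call this \emph{first-visit initialization}, and our main theorem covers it too.

For the analysis, imagine that the three batches are drawn for every task and discarded when $i\notin\cB_t$. Define
\[
\xi_t^i=\mathbb I[i\in\cB_t],\qquad
\zeta_t^i=\widehat\bv_t^i-\bv_i(\bw_t),\qquad
\be_t^i=\bu_t^i-\bv_i(\bw_t),\qquad
\bd_t^i=\bv_i(\bw_{t+1})-\bv_i(\bw_t).
\]
These are the sampling indicator, the noise, the memory error and the motion of the target. Given $\cF_t$, the variables $\xi_t^i$ and $\zeta_t^i$ are independent, and
\begin{equation}\label{eq:noise}
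\E_t\xi_t^i=p,\qquad \E_t\zeta_t^i=0,\qquad \E_t\|\zeta_t^i\|^2\le\sigma^2 .
\end{equation}

\subsection{Convergence Analysis}

We state the descent lemma for an arbitrary random sequence, so that it can be used twice. The proofs for this subsection are in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:descent}
Let $f$ be bounded below and have a $\Lambda$-Lipschitz gradient. Let $(\bx_t)$ be square-integrable and adapted to $(\cF_t)$, with $\bx_0$ deterministic. For $\gamma>0$, put $\bg_t=\E_t[\bx_t-\bx_{t+1}]/\gamma$. Then
\[
\Eb\|\nabla f(\bx_t)\|^2+\Eb\|\bg_t\|^2\le\frac{2(f(\bx_0)-\inf f)}{\gamma T}+\Eb\|\bg_t-\nabla f(\bx_t)\|^2+\frac{\Lambda}{\gamma}\,\Eb\|\bx_{t+1}-\bx_t\|^2 .
\]
\end{lemma}

We call $\bg_t-\nabla f(\bx_t)$ the bias. The first substitution is the familiar one, $(f,\bx_t,\gamma)=(F,\bw_t,\eta)$. Its bias is controlled by the average memory error
\[
\Upsilon:=\frac1n\sum_{i=1}^n\Eb\|\be_t^i\|^2 .
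\]

\begin{lemma}\label{lem:model}
Under Assumptions~\ref{asm:smooth}--\ref{asm:grad},
\begin{equation}\label{eq:model}
\Eb\|\nabla F(\bw_t)\|^2+\Eb\|\E_t\Dh_t\|^2\le\frac{2D_F}{\eta T}+\eta L_FC_\Delta+\kappa^2L^2(\Upsilon+\beta^2\sigma^2).
\end{equation}
\end{lemma}

It remains to bound $\Upsilon$. Subtracting $\bv_i(\bw_{t+1})$ from the memory update gives
\begin{equation}\label{eq:key}
\be_{t+1}^i=\be_t^i-\beta\xi_t^i(\be_t^i-\zeta_t^i)-\bd_t^i. \tag{$\star$}
\end{equation}
This is SGD on $f=\frac12\|\cdot\|^2$ with step size $p\beta$ and bias $\E_t\bd_t^i/(p\beta)$. For this $f$, the squared gradient norm at $\be_t^i$ is $\|\be_t^i\|^2$, the quantity we need. The second substitution is therefore $(f,\bx_t,\gamma)=(\frac12\|\cdot\|^2,\be_t^i,p\beta)$.

\begin{lemma}\label{lem:memory}
Under Assumptions~\ref{asm:smooth}--\ref{asm:grad}, if $\beta\le1/4$, then
\begin{equation}\label{eq:memory}
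\Upsilon\le\frac{2U^2}{p\beta T}+4\beta\sigma^2+\frac{4\kappa^2\eta^2C_\Delta}{p\beta}+\frac{2\Gamma}{p^2\beta^2},
\qquad\text{where }\ \Gamma:=\frac1n\sum_{i=1}^n\Eb\|\E_t\bd_t^i\|^2\le\kappa^2\eta^2C_\Delta .
\end{equation}
\end{lemma}

Inserting \eqref{eq:memory} into \eqref{eq:model} gives the main theorem of \citet{moml}.

\begin{theorem}[Informal]\label{thm:main}
Let Assumptions~\ref{asm:smooth}--\ref{asm:grad} hold, and let $B$ and $K$ be constants. With $\beta=\Theta(\epsilon^2)$ and $\eta=\Theta(\epsilon^3/n)$, the output of \moml{} is $\epsilon$-stationary after $T=\cO(n\epsilon^{-5})$ iterations.
\end{theorem}

\begin{remark}
The usual derivation of a one-step contraction holds the target fixed and splits on whether the task is sampled. It then moves the target by Young's inequality, with a weight matched to the contraction factor, and sums the resulting recursion. Writing out Lemma~\ref{lem:descent} for the quadratic would also produce a contraction. The saving is that it never has to be derived, because Lemma~\ref{lem:descent} is needed for $F$ in any case. Only the mean and the second moment of the increment in \eqref{eq:key} remain to be computed.
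\end{remark}

\subsection{Handling Larger Step Sizes}

In the tracking lemmas of \citet{moml}, \citet{sox} and \citet[Lemma~1]{jiang}, the large factor $(p\beta)^{-2}$ ends up multiplying the second moment of the target's motion. In \eqref{eq:memory} it multiplies only the squared conditional mean. To first order this mean is $-\eta J_i(\bw_t)\E_t\Dh_t$, so it can be absorbed by the second term on the left of \eqref{eq:model}, as in \citet{alset}. Appendix~\ref{app:fast} gives the computation.

\begin{theorem}[Informal]\label{thm:fast}
Let Assumptions~\ref{asm:smooth}--\ref{asm:grad} hold, and let $K\ge1$. With $\bu_0^i=\bw_0$ and suitable $\beta=\Theta(\epsilon^2)$ and $\eta=\Theta(B\epsilon^2/n)$, the output of \moml{} is $\epsilon$-stationary after $T=\cO(nB^{-1}\epsilon^{-4})$ iterations.
\end{theorem}

This order is known for algorithms with gradient momentum \citep{moap,sox,jiang}. We are not aware of an earlier statement of it for \moml{} itself.

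\section{Conclusions and Discussion}

The meta-model and the memory errors of \moml{} both follow biased SGD, and one descent lemma bounds both. This gives a short proof of the $\cO(n\epsilon^{-5})$ guarantee. It also shows that $\cO(n\epsilon^{-4})$ is attainable without gradient momentum.

Like the theorem it proves, our argument assumes bounded gradients and finitely many tasks. \citet{moml} also analyze two other algorithms, $\mathrm{MOML}^{\mathrm{v2}}$ for unbounded gradients and LocalMOML for federated learning. Those results are separate theorems, and we do not reprove them here.

\appendix

\section{Preliminary Lemmas}

\begin{lemma}\label{lem:constants}
Under Assumptions~\ref{asm:smooth}, \ref{asm:var} and \ref{asm:grad}:
\begin{itemize}
\item[(a)] $\|J_i\|\le\kappa$ and $\|\nabla F\|\le\kappa G$. The maps $\bv_i$, $J_i$ and $\nabla F$ are Lipschitz with constants $\kappa$, $\alpha\rho$ and $L_F$, respectively.
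\item[(b)] $\E_t\|\Dh_t\|^2\le C_\Delta$ and $\E_t\|\bd_t^i\|^2\le\kappa^2\eta^2C_\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The claims about $J_i$ and $\bv_i$ follow from Assumption~\ref{asm:smooth}. In each summand of \eqref{eq:grad}, the first factor is bounded by $\kappa$ and is $\alpha\rho$-Lipschitz. The second is bounded by $G$ and is $\kappa L$-Lipschitz. So the product is bounded by $\kappa G$ and is $(\alpha\rho G+\kappa^2L)$-Lipschitz.

(b) Condition on $\cF_t$, $\cB_t$ and the batches $\cS_1^i$. For a fixed vector $\by$, the vector $(I-\alpha\nh^2_{\cS_2^i}\cL_i(\bw_t))\by$ is an average of $K$ i.i.d.\ vectors, each with mean $J_i(\bw_t)\by$ and variance at most $\alpha^2\sigma_H^2\|\by\|^2$. Its second moment is thus at most $(\kappa^2+\alpha^2\sigma_H^2/K)\|\by\|^2$. Take $\by=\nh_{\cS_3^i}\cL_i(\bu_{t+1}^i)$, which is independent of $\cS_2^i$ and has second moment at most $G^2+\sigma_G^2/K$. Convexity of $\|\cdot\|^2$ gives the first bound. The second follows from $\|\bd_t^i\|\le\kappa\eta\|\Dh_t\|$.
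\end{proof}

By part (b), \eqref{eq:noise} and \eqref{eq:key}, all $\bw_t$ and $\be_t^i$ are square-integrable.

\section{Convergence Analysis of \moml{}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Smoothness gives
\[
\E_tf(\bx_{t+1})\le f(\bx_t)-\gamma\langle\nabla f(\bx_t),\bg_t\rangle+\frac\Lambda2\,\E_t\|\bx_{t+1}-\bx_t\|^2 .
\]
Substitute $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, take expectations, sum over $t<T$, and divide by $\gamma T/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Apply Lemma~\ref{lem:descent} to $(F,\bw_t,\eta)$. Here $\Lambda=L_F$, $\bg_t=\E_t\Dh_t$ and $\E_t\|\bw_{t+1}-\bw_t\|^2\le\eta^2C_\Delta$, so only the bias remains. A sampled task has $\bu_{t+1}^i=\bv_i(\bw_t)+(1-\beta)\be_t^i+\beta\zeta_t^i$. Averaging over $\cS_2^i$, $\cS_3^i$ and $\cB_t$ gives
\[
\E_t\Dh_t=\frac1n\sum_{i=1}^nJ_i(\bw_t)\,\E_t\nabla\cL_i\big(\bv_i(\bw_t)+(1-\beta)\be_t^i+\beta\zeta_t^i\big).
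\]
Subtract \eqref{eq:grad}. By Jensen's inequality, Assumption~\ref{asm:smooth} and \eqref{eq:noise},
\begin{equation}\label{eq:bias}
\|\E_t\Dh_t-\nabla F(\bw_t)\|^2\le\frac{\kappa^2L^2}{n}\sum_{i=1}^n\E_t\|(1-\beta)\be_t^i+\beta\zeta_t^i\|^2\le\frac{\kappa^2L^2}{n}\sum_{i=1}^n\big(\|\be_t^i\|^2+\beta^2\sigma^2\big).
\end{equation}
This proves \eqref{eq:model}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Apply Lemma~\ref{lem:descent} to $(\frac12\|\cdot\|^2,\be_t^i,p\beta)$, with $\Lambda=1$. By \eqref{eq:key}, \eqref{eq:noise} and Lemma~\ref{lem:constants}(b),
\begin{equation}\label{eq:moments}
\bg_t-\be_t^i=\frac{\E_t\bd_t^i}{p\beta},\qquad
\E_t\|\be_{t+1}^i-\be_t^i\|^2\le2p\big(\beta^2\|\be_t^i\|^2+\beta^2\sigma^2\big)+2\kappa^2\eta^2C_\Delta .
\end{equation}
Dropping $\Eb\|\bg_t\|^2$ and averaging over $i$, we obtain
\[
\Upsilon\le\frac{U^2}{p\beta T}+\frac{\Gamma}{p^2\beta^2}+2\beta(\Upsilon+\sigma^2)+\frac{2\kappa^2\eta^2C_\Delta}{p\beta}.
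\]
Since $2\beta\le1/2$, this implies \eqref{eq:memory}. The bound on $\Gamma$ follows from Jensen's inequality and Lemma~\ref{lem:constants}(b).
\end{proof}

\begin{theorem}[Detailed Version of Theorem~\ref{thm:main}]\label{thm:detailed}
Let Assumptions~\ref{asm:smooth}--\ref{asm:grad} hold, and let $1\le B\le n$ and $K\ge1$. Use either prescribed initial memories or first-visit initialization; in the second case put $U^2:=3\sigma^2$. For all $\eta>0$ and $0<\beta\le1/4$,
\begin{equation}\label{eq:final}
\E\|\nabla F(\bw_\tau)\|^2\le\frac{2D_F}{\eta T}+\eta L_FC_\Delta+\kappa^2L^2\Big(\frac{2U^2}{p\beta T}+5\beta\sigma^2+\frac{6\kappa^2\eta^2C_\Delta}{p^2\beta^2}\Big).
\end{equation}
Moreover, for every $T\ge n/B$, the step sizes
\[
\eta=\frac{B^{2/5}}{n^{2/5}T^{3/5}},\qquad \beta=\frac{n^{2/5}}{B^{2/5}T^{2/5}}
\]
of \citet{moml} give $\E\|\nabla F(\bw_\tau)\|^2\le C\,(n/(BT))^{2/5}$, where
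\[
C=\max\big\{2D_F+L_FC_\Delta+\kappa^2L^2(2U^2+5\sigma^2+6\kappa^2C_\Delta),\ 4\kappa^2G^2\big\}.
\]
Hence $\bw_\tau$ is $\epsilon$-stationary once $T\ge(n/B)\max\{1,C^{5/2}\epsilon^{-5}\}$.
\end{theorem}

\begin{proof}
\emph{Prescribed memories.} Insert \eqref{eq:memory} into \eqref{eq:model}. Using $\Gamma\le\kappa^2\eta^2C_\Delta$, $\beta^2\le\beta$ and $p\beta\le1$, we get \eqref{eq:final}.

\emph{First-visit initialization.} Call task $i$ new at iteration $t$ if it was not sampled before $t$. This event belongs to $\cF_t$, and a task is new for at most $\sum_{t\ge0}(1-p)^t=1/p$ iterations in expectation. The stored memory of a new task is never read, so we may define $\be_t^i=0$ for it. For tasks that are not new, the two preceding proofs are unchanged.

A new task has $\bu_{t+1}^i=\bv_i(\bw_t)+\zeta_t^i$ if it is sampled, and $\be_{t+1}^i=\xi_t^i(\zeta_t^i-\bd_t^i)$ in either case. For such a task, $\E_t\bd_t^i$ is replaced in \eqref{eq:moments} and in $\Gamma$ by $\E_t[\xi_t^i\bd_t^i]$, whose squared norm is still at most $\kappa^2\eta^2C_\Delta$. The only other change is that $\beta^2\sigma^2$ becomes $\sigma^2$ in \eqref{eq:bias} and \eqref{eq:moments}. This adds at most $\kappa^2L^2\sigma^2/(pT)$ to the right side of \eqref{eq:model}. It adds at most $4\sigma^2/(p\beta T)$ to the right side of \eqref{eq:memory}, whose first term is now zero. So \eqref{eq:final} holds with $U^2=3\sigma^2$.

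\emph{Step sizes.} The stated choices are $\beta=(pT)^{-2/5}\le1$ and $\eta=p\beta^{3/2}$. Therefore
\[
\frac1{\eta T}=\frac{\eta^2}{p^2\beta^2}=\beta,\qquad \eta\le\beta,\qquad \frac1{p\beta T}=\beta^{3/2}\le\beta .
\]
If $\beta\le1/4$, the right side of \eqref{eq:final} is at most $C\beta$. If $\beta>1/4$, then $\|\nabla F\|^2\le\kappa^2G^2\le C\beta$ everywhere, by Lemma~\ref{lem:constants}(a).
\end{proof}

\section{Additional Theoretical Results}\label{app:fast}

This section is not needed for Theorem~\ref{thm:detailed}.

\begin{theorem}[Detailed Version of Theorem~\ref{thm:fast}]
Let Assumptions~\ref{asm:smooth}--\ref{asm:grad} hold, and use prescribed initial memories. If $0<\beta\le1/4$ and $0<\eta\le p\beta/(2\kappa^2L)$, then
\begin{equation}\label{eq:fast}
\E\|\nabla F(\bw_\tau)\|^2\le\frac{2D_F}{\eta T}+3\eta L_FC_\Delta+\frac{(\alpha\rho\eta C_\Delta)^2}{4}+\kappa^2L^2\Big(\frac{2U^2}{p\beta T}+5\beta\sigma^2\Big).
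\end{equation}
In particular, for $T\ge16n/B$, the choices $\beta=(pT)^{-1/2}$ and $\eta=p\beta/(2\kappa^2L)$ give
\[
\E\|\nabla F(\bw_\tau)\|^2=\cO\Big(\sqrt{\frac{n}{BT}}\Big).
\]
\end{theorem}

\begin{proof}
Since $J_i$ is $\alpha\rho$-Lipschitz, Taylor's formula gives $\|\bd_t^i+\eta J_i(\bw_t)\Dh_t\|\le\frac12\alpha\rho\eta^2\|\Dh_t\|^2$. Hence
\[
\|\E_t\bd_t^i\|\le\kappa\eta\|\E_t\Dh_t\|+\tfrac12\alpha\rho\eta^2C_\Delta,
\qquad\text{so}\qquad
\Gamma\le2\kappa^2\eta^2\,\Eb\|\E_t\Dh_t\|^2+\tfrac12(\alpha\rho\eta^2C_\Delta)^2 .
\]
Insert this into \eqref{eq:memory}. Using $\eta/(p\beta)\le1/(2\kappa^2L)$ and $\kappa\ge1$, we obtain
\[
\kappa^2L^2\Upsilon\le\kappa^2L^2\Big(\frac{2U^2}{p\beta T}+4\beta\sigma^2\Big)+2\kappa^2L\eta C_\Delta+\Eb\|\E_t\Dh_t\|^2+\frac{(\alpha\rho\eta C_\Delta)^2}{4}.
\]
When this is substituted into \eqref{eq:model}, the term $\Eb\|\E_t\Dh_t\|^2$ cancels. Since $\kappa^2L\le L_F$ and $\beta^2\le\beta$, we get \eqref{eq:fast}. With the stated choices, $1/(p\beta T)=\beta$, $1/(\eta T)=2\kappa^2L\beta$ and $\eta\le\beta/(2\kappa^2L)$. Every term on the right of \eqref{eq:fast} is therefore $\cO(\beta)$.
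\end{proof}

\end{document}
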